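\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\BPP}{\mathsf{BPP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}

\title{Inverse Reinforcement Learning with Just One Unknown\\ Is as Hard as Planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse reinforcement learning (IRL) infers a reward from an agent who has already solved a dynamic program. Many estimators, from conditional choice probability methods to recent reductions to classification and regression, are designed so that the analyst need not solve that program again. We prove that, in the worst case, no estimator can offer this saving. For maximum-entropy models specified by a simulator, well-identified linear rewards can be estimated in polynomial time if and only if the models can be solved in polynomial time, and both statements are equivalent to $\BPP=\PSPACE$. Hardness holds for finding the sign of one parameter from complete, exactly soft-optimal trajectories. The hard models have known dynamics, three actions, an anchor normalization, and constant bounds on choice probabilities, coverage, and Fisher information. They remain hard when globally optimal training of polynomial-size classifiers and regressors is free, unless the polynomial hierarchy collapses. The proof turns any estimator into a solver and uses no cryptographic assumption.
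\end{abstract}

\section{Introduction}

Maximum-entropy IRL \cite{ziebart} and dynamic discrete choice with Gumbel shocks \cite{rust} explain behavior as the solution of a soft Bellman equation. Their original estimators solve this equation for every candidate reward. The cost grows with the number of states, and hence exponentially with the number of state variables. Rawat and Rust \cite{rawat} name this curse of dimensionality, together with identification, as the foundational difficulty that the two fields share.

The standard response, going back to Hotz and Miller \cite{hm}, is to reuse the agent's work. Observed choices reflect the solution of the dynamic program, so an analyst may hope to read off what is needed from data. Van der Laan, Kallus, and Bibaut \cite{source} give a particularly simple version. Under a statewise normalization, their method GenPQR obtains the reward from one probabilistic classifier and a short sequence of regressions. Given positivity and coverage, its error is controlled by the errors of those fits.

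Such guarantees are conditional on fitting the policy well, and a policy can be far more complicated than the reward that generates it. Suppose that the analyst wants only one well-identified number. Can some method, perhaps one that never fits the policy, use the demonstrations to obtain it at less than the cost of solving the model?

Hardness of planning does not settle this question. One can hide a difficult computation behind an action, but the demonstrator performs that computation and then displays the payoff. Moreover, a reduction must supply the demonstrations, which appears to require solving the very problem that is being reduced. We overcome both obstacles and show that the answer is no.

\textbf{Our contributions.}
First, we determine the computational complexity of reward estimation. A polynomial-time estimator exists exactly when a polynomial-time planner does, namely when $\BPP=\PSPACE$ (Theorem~\ref{thm:equiv}). More generally, an estimator with running time $t$ decides quantified Boolean formulas of size $n$ in time $t(n^{O(1)})^{O(1)}$ (Theorem~\ref{thm:main}).

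Second, we show that the difficulty is not statistical. The unknown parameter enters one logit choice, and a constant number of trajectories suffices given unlimited computation. The normalization, positivity, and coverage conditions of \cite{source} hold, the latter two with absolute constants.

Third, the reduction treats the estimator as a black box. It therefore applies to methods that may call a global optimizer for classification, regression, or adversarial training polynomially many times (Corollary~\ref{cor:erm}). Hardness based on one-way functions could not give this conclusion, because such an optimizer inverts them.

\subsection{Related Work}

\textbf{Estimation without solving the model.}
This aim motivates conditional choice probability and forward-simulation estimators \cite{hm,hmss}, DeepPQR \cite{geng}, GenPQR \cite{source}, and the risk-minimization approach of \cite{kang}. Swamy et al.\ \cite{swamy} avoid exploration by resetting to demonstrated states, with the goal of matching the expert's performance. These methods rely on estimating or optimizing a policy or value function. Our lower bound does not assume that the estimator represents either one.

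\textbf{Statistical theory of IRL.}
Schlaginhaufen and Kamgarpour \cite{fast} prove parametric rates for linear rewards on general state spaces, under the curvature condition that we also use. Their objective contains the optimal value function. For tabular models, Metelli et al.\ \cite{metelli} give sample lower bounds, and Zhao, Wang, and Bai \cite{zhao} give algorithms whose cost is polynomial in the number of states. We measure cost against the length of the model's description.

\textbf{Computational lower bounds.}
Planning in succinctly described models with polynomial horizon is classically $\PSPACE$-hard \cite{papa,mundhenk}. There are also computational barriers for forward RL with function approximation \cite{kane,golowich}. In these problems the algorithm sees no expert. Estimating a graphical model from its sufficient statistics can be hard \cite{montanari}, but that result withholds the raw sample. Closest in spirit, Klivans, Kothari, and Oliveira \cite{kko} show that efficiently learning a suitable $\PSPACE$-complete function implies $\BPP=\PSPACE$. Their learner must output a predictor of the hard function. Our estimator outputs one bit after watching the agent evaluate and certify that function. We know of no earlier reduction from worst-case planning to well-specified reward estimation.

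\textbf{Sources of the techniques.}
We use the interactive proof for $\PSPACE$ \cite{shamir,shen}, random self-reduction \cite{bf}, the hybrid argument \cite{yao}, and list decoding \cite{gl,stv}. The induction that supplies the demonstrations follows Impagliazzo and Wigderson \cite{iw} and Trevisan and Vadhan \cite{tv}. Our audit adapts the ideas of hidden random bits \cite{fls} and of computing on secret shares \cite{isw}, and paying a prover recalls rational proofs \cite{am}. That preferences can be confounded with an agent's information is familiar in economics \cite{manski,dm}. The new step is to produce this confounding computationally, in a fully known and fully observed model whose soft-optimal trajectories can be simulated.

\section{Problem Setup}

A \emph{model} has states that are bit strings, an explicitly listed action set, an initial law $\rho_0$, a transition kernel $P$, and a rational discount $\gamma<1$. Boolean circuits with uniform random inputs sample from $\rho_0$ and $P$. Further circuits compute rational-valued functions $r_0(s,a)\in[-1,1]$ and $\phi(s,a)\in[-1,1]^d$. The \emph{size} $N$ is the larger of the description length and $\lceil(1-\gamma)^{-1}\rceil$. For $\theta\in[-1,1]^d$, define
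\begin{gather*}
r_\theta=r_0+\theta^\top\phi,\qquad
V_\theta(s)=\log\sum_a\exp\{r_\theta(s,a)+\gamma PV_\theta(s,a)\},\\
\pi_\theta(a\mid s)=\exp\{r_\theta(s,a)+\gamma PV_\theta(s,a)-V_\theta(s)\},\qquad
J(\theta)=\E_{s\sim\rho_0}V_\theta(s).
\end{gather*}
A \emph{demonstration} is a trajectory of $\pi_\theta$ started from $\rho_0$. Algorithms may be randomized and must succeed with probability at least $2/3$. Demonstrations are independent and are read sequentially, so in time $t$ an algorithm sees at most the first $t$ steps of $t$ of them.

\textbf{Forward problem (planning):} Given the model, a rational $\theta$, and $\varepsilon$, approximate $J(\theta)$ within $\varepsilon$.

\textbf{Main problem (estimation):} Given the model, $\varepsilon$, a number $\lambda>0$ such that $J$ is $\lambda$-strongly convex on $[-1,1]^d$, and demonstrations from an unknown $\theta$, approximate $\theta$ within $\varepsilon$ in Euclidean norm.

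\emph{Efficient} means polynomial time in the input length, $N$, $1/\varepsilon$, and, for estimation, $1/\lambda$. Strong convexity excludes weak identification. Our lower bound needs only the following special case.

\begin{definition}
An \emph{entry model} has $d=1$, actions $\{-1,0,1\}$, $\gamma\ge1/2$, and a set $\mathcal S_0$ that supports $\rho_0$ and is never reached by a transition. In addition:
\begin{enumerate}[label=(\alph*),nosep]
\item $r_0(s,0)=0$ for all $s$, and $\phi(s,a)=1\{s\in\mathcal S_0,\ a=1\}$;
\item action $0$ leaves every state outside $\mathcal S_0$ unchanged;
\item $\pi_\theta(a\mid s)\ge1/16$ for all $s$, $a$, and $\theta\in[-1,1]$.
\end{enumerate}
Let $\theta_\star=\frac14\log3$. The \emph{sign problem} is to decide from an entry model and demonstrations whether $\theta=\theta_\star$ or $\theta=-\theta_\star$.
\end{definition}

Thus $\theta$ is a one-time payoff for entering, and action $0$ is a do-nothing anchor with zero reward. Let $\rho=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathrm{Law}(s_k)$ be the demonstrator's state occupancy, and let $\nu=\rho\otimes\pi_\theta$. Independent transitions from $\nu$, the data used in \cite{source}, can be drawn from demonstrations by stopping at geometric times.

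\begin{lemma}[Entry models are statistically regular]\label{lem:regular}
In every entry model:
\begin{enumerate}[label=(\roman*),nosep]
\item $J'(\theta)$ is the probability of entry. The Fisher information of one demonstration is $J''(\theta)\in[1/20,1/4]$.
\item The coverage constant of \cite[Assumption 1]{source}, for anchor $0$ and sampling law $\nu$, is at most $32$.
\item With $u_a(s)=\log\pi_\theta(a\mid s)$,
\begin{equation}\label{eq:ccp}
\theta=\E_{s\sim\rho_0}\Bigl[u_1(s)-u_0(s)-r_0(s,1)+\frac{\gamma}{1-\gamma}\{Pu_0(s,1)-Pu_0(s,0)\}\Bigr].
\end{equation}
An $L^2(\nu)$ error $\delta$ in the log-policy changes the right side by $O(\delta(1-\gamma)^{-3/2})$.
\end{enumerate}
\end{lemma}

Equation~\eqref{eq:ccp} is the identification formula of \cite{hm,source} in this setting.

\section{From hard computations to hidden rewards}

Fix a prenex quantified Boolean formula with $n$ variables whose matrix is a 3-CNF with at most $n$ clauses. Deciding such formulas is $\PSPACE$-complete. We assume throughout that $n$ exceeds an absolute constant, and we build entry models from the formula.

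\subsection{Foresight can offset a reward}

For bits $z=(z_0,z_1,z_2,z_3)$, define over $\F_2$
\[
Y(z)=z_0z_1+(1+z_0)(z_2+z_3+z_2z_3).
\]
The bit $z_0$ is a fixed feature of the environment, while $z_1,z_2,z_3$ are independent fair bits. The agent sees $z_1$ before choosing the entry indicator $E$, and $z_2,z_3$ are drawn afterward. The outcome $y=E\,Y(z)$ is worth $2\log3$. If $z_0=1$, the agent foresees the outcome of entry. If $z_0=0$, entry succeeds with probability $3/4$ regardless of $z_1$.

Pair $z_0$ with the parameter $\theta(z_0)=(2z_0-1)\theta_\star$, and let the entry probability $p(z_0,z_1)$ satisfy
\begin{equation}\label{eq:logit}
\operatorname{logit}p(z_0,z_1)=\theta(z_0)-\tfrac54\log3+2\log3\cdot\E[Y(z)\mid z_0,z_1].
\end{equation}
Then $p(0,\cdot)=1/2$, $p(1,0)=1/4$, and $p(1,1)=3/4$. For \emph{either} value of $z_0$,
\begin{equation}\label{eq:same}
(E,y)=(0,0),\ (1,0),\ (1,1)\quad\text{with probabilities}\quad\tfrac12,\ \tfrac18,\ \tfrac38 .
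\end{equation}
Choices and outcomes therefore say nothing about the sign of $\theta$. Our models have no unobserved variables, so we make the $z_i$ hard-to-compute functions of public data. An efficient simulator must then reward $y$ without being able to compute it, and the agent's behavior must not expose the $z_i$.

\subsection{Bits that only the agent can compute}\label{sec:bits}

Let $\F$ be the field of size $2^\ell$, where $\ell$ is the least number of the form $2\cdot3^i$ with $\ell\ge20n$. The irreducible polynomial $X^\ell+X^{\ell/2}+1$ identifies $\F$ with $\F_2^\ell$. Let $f_0:\F^n\to\F$ be the product of the standard cubic clause polynomials, so that $f_0$ equals the 3-CNF on Boolean inputs. Write $f|_0$ and $f|_1$ for $f$ with $w_i$ set to $0$ and $1$, and define
\[
\mathsf L_if=(1-w_i)f|_0+w_if|_1,\qquad
\forall_if=f|_0f|_1,\qquad
\exists_if=f|_0+f|_1-f|_0f|_1 .
\]
For $i=n,\dots,1$, apply $\mathsf L_1,\dots,\mathsf L_n$ and then the quantifier of variable $i$. This yields $f_0,\dots,f_K$ with $K=n(n+1)$ \cite{shen,tv}. The polynomial $f_K$ is constant and equals the truth value of the formula. Quantifiers act only on multilinear polynomials, so every $f_j$ has individual degrees at most $3n$ and total degree at most $3n^2$. One value of $f_j$ is computable from two values of $f_{j-1}$.

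Fix a level $j\ge1$. An \emph{opening} of $f_j(w)$ is the following exchange. The agent first claims a value. For $h=j,\dots,1$, let $i$ be the variable of the operator that defines $f_h$.
\begin{enumerate}[nosep]
\item The agent sends the coefficients of a polynomial $g$ of degree at most $3n$. The \emph{honest} $g$ is $f_{h-1}$ as a function of coordinate $i$, with the other coordinates fixed at $w$.
\item The verifier checks that the operator, applied at $w_i$ to $g(0)$ and $g(1)$, gives the current claim.
\item A uniform challenge $\xi\in\F$ replaces $w_i$, and $g(\xi)$ becomes the claim.
\end{enumerate}
The last claim is checked against $f_0(w)$. Honest messages, including the true initial value, depend only on the starting point and earlier challenges. A \emph{solved instance} is a uniform point of $\F^n$ together with an honest opening under uniform challenges. It can be generated efficiently with oracle access to $f_0,\dots,f_j$.

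An \emph{address} is a triple $x=(w,\zeta,o)\in\F^n\times\F_2^\ell\times\F_2$. We call $w$ its \emph{point}, and define its \emph{hidden bit} by
\[
G(x)=\langle\zeta,f_j(w)\rangle+o .
\]
A uniform address has an exactly fair hidden bit. Let $D=6n^2+1$ and fix distinct nonzero $\tau_1,\dots,\tau_D\in\F$. Interpolation gives coefficients $\beta_k$ with
\begin{equation}\label{eq:line}
f_j(w)=\sum_{k=1}^D\beta_kf_j(w+\tau_kv)\qquad\text{for all }w,v\in\F^n .
\end{equation}
Because $D$ is odd, the \emph{shares} $G_k(x,v)=\langle\zeta,\beta_kf_j(w+\tau_kv)\rangle+o$ sum to $G(x)$. For a uniform direction $v$, any one share evaluates $f_j$ at a uniform point independent of $x$.

\subsection{An audit that discloses only the outcome}

Take addresses $x_0,\dots,x_3$ and an entry indicator $E$. Put $z_i=G(x_i)$ and $y=E\,Y(z)$. Let $m=D^4$, and identify $\kappa\in\mathbb Z_m$ with $(k_0,\dots,k_3)\in\{1,\dots,D\}^4$. Nature draws uniform directions $v_0,\dots,v_3$ and uniform \emph{mask addresses} $x'_\kappa$, $\kappa\in\mathbb Z_m$. Define over $\F_2$
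\begin{equation}\label{eq:b}
b_\kappa=E\,Y\bigl(G_{k_0}(x_0,v_0),\dots,G_{k_3}(x_3,v_3)\bigr)+G(x'_\kappa)+G(x'_{\kappa+1}).
\end{equation}
In the \emph{audit}, the agent announces $\hat b\in\F_2^m$, and nature then draws a uniform index $I\in\mathbb Z_m$. The agent opens, one after another, the six values of $f_j$ on which $b_I$ depends. All checks are made at the end. The verifier \emph{accepts} if $\sum_\kappa\hat b_\kappa=1$, all openings pass, and $\hat b_I$ agrees with the six claimed values.

The agent sends a fixed number $\Lambda=\poly(n)$ of bits, with $\Lambda\ge\ell$. The \emph{honest string} is $b$ followed by the honest openings. An \emph{error} is a sent bit that differs from the corresponding honest bit. A \emph{clean win} occurs if the number of errors in $\hat b$ is congruent to $1+y$ modulo $2$, position $I$ has no error, and the openings have no errors.

\begin{lemma}[The audit]\label{lem:audit}
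We have $\sum_\kappa b_\kappa=y$, and every clean win is accepted. For any addresses, directions, and strategy, acceptance without a clean win has probability at most $\eta=18nK2^{-\ell}$. If $y=0$, a clean win has probability at most $1-1/m$.
\end{lemma}

\subsection{Making the audit a soft-optimal behavior}

To keep all choice probabilities bounded below, we spread each bit over many low-stakes votes. Let $B$ be the least power of two with $B\ge m(2\Lambda+4)$, and set
\[
R=4B^2,\qquad T=\Lambda R+B,\qquad\gamma=1-\frac1{4BT}.
\]
The model $M(x_0)$ has the address $x_0$ written into its description. It has three phases.
\begin{enumerate}
\item \textbf{Entry.} The initial state is a uniform address $x_1$. Action $1$ sets $E=1$ and pays $c_0+\theta$, where $c_0$ is a rational within $2^{-\ell}$ of $\log2-\frac54\log3$. The other two actions set $E=0$. Nature then draws uniform $x_2,x_3$, directions, and mask addresses.
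\item \textbf{Audit.} Each bit is sent through $R$ votes, which are actions $\pm1$. If the votes total $k$, the bit is $1$ with probability $\psi(k)=\min\{1,\max\{0,\frac12+\frac k{2B}\}\}$. Nature draws $I$ and the challenges when they fall due.
\item \textbf{Prize.} After acceptance, the next $B$ nonzero actions each pay $\alpha\in[0,1]$. After those actions, or after rejection, the process is absorbed.
\end{enumerate}
All other rewards are zero. After the entry phase, action $0$ leaves the state unchanged. Until absorption the state stores $x_1$, $E$, nature's draws, the bits sent, and the counters. Strings that encode no such state are absorbing. None of these rules evaluates $f_j$, so $M(x_0)$ has size $\poly(n)$.

For the analysis, let the \emph{ideal reward} $\bar r$ pay the prize only after a clean win. We show in Appendix~\ref{app:model} that the soft value under $\bar r$ at the start of the audit depends on the state only through $y$. Write it as $U_y(\alpha)+(\log3)/(1-\gamma)$.

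\begin{lemma}[Calibration and positivity]\label{lem:model}
In time $\poly(n)$ one can find a rational $\alpha\in[0,1]$, not depending on $x_0$, such that
\begin{equation}\label{eq:cal}
\bigl|\gamma\{U_1(\alpha)-U_0(\alpha)\}-2\log3\bigr|\le2^{-\ell}.
\end{equation}
With this $\alpha$, every $M(x_0)$ is an entry model.
\end{lemma}

A \emph{record} lists $x_1,x_2,x_3$, the directions, the mask addresses, $E$, $y$, $I$, $b$, and six openings with their challenges. In a \emph{true record} for $x_0$, nature's draws are uniform and independent, $E$ is Bernoulli with mean $p(z_0,z_1)$, and the remaining entries take their honest values.

\begin{lemma}[Records determine demonstrations]\label{lem:play}
For $t\le2^n$, there is a randomized $\poly(n,t)$-time algorithm \textnormal{\textsc{Play}}, using no oracle, that maps $x_0$ and a record to a trajectory of length $t$. For every $x_0$, its output on a true record is within total variation $2^{-2n}$ of the first $t$ steps of a demonstration in $M(x_0)$ with parameter $\theta(G(x_0))$.
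\end{lemma}

\section{A generic reduction}

Suppose that an estimator solves the sign problem on all models $M(x_0)$ within $t$ steps, where $n\le t\le2^n$. We stop it after $t$ steps and force it to output a sign on every input. Interpreting a positive sign as $1$, it recovers $G(x_0)$ from true records.

True records seem to require knowing $G(x_0)$ already. Algorithm~\ref{alg:forge} instead forges a record from arbitrary bits $z_i$ and from solved instances that were prepared without reference to the addresses. It chooses the directions so that the audit lands on the prepared points.

\begin{algorithm}[ht]
\caption{\textsc{Forge}}\label{alg:forge}
\begin{algorithmic}[1]
\REQUIRE Addresses $x_0,\dots,x_3$ with points $w^{(0)},\dots,w^{(3)}$; bits $z_0,\dots,z_3$; six solved instances with points $\tilde w^{(0)},\dots,\tilde w^{(5)}$
\STATE Draw $I=(k_0,\dots,k_3)$ uniformly, and set $v_i=(\tilde w^{(i)}-w^{(i)})/\tau_{k_i}$ for $i=0,\dots,3$
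\STATE Draw uniform mask addresses, and replace the points of $x'_I,x'_{I+1}$ by $\tilde w^{(4)},\tilde w^{(5)}$
\STATE Draw $E\sim\mathrm{Bernoulli}(p(z_0,z_1))$, and set $y=E\,Y(z)$
\STATE Compute $b_I$ from \eqref{eq:b} and the six solved values
\STATE Draw the other entries of $b$ uniformly subject to $\sum_\kappa b_\kappa=y$
\RETURN the record, with the solved instances as its openings
\end{algorithmic}
\end{algorithm}

If the $z_i$ are independent fair bits, \eqref{eq:same} shows that forged records carry no information about $z_0$. The estimator therefore behaves differently on hidden bits and on fair bits, and this difference yields a predictor.

\begin{lemma}[From estimation to prediction]\label{lem:pred}
There is a deterministic $\poly(t)$-time procedure $\textnormal{\textsc{Pred}}(\sigma,x)$, which runs the estimator once and has no oracle for $f_1,\dots,f_j$, with the following property. Given oracles for $f_0,\dots,f_j$, one can sample a string $\sigma$ in time $\poly(t)$ such that, for an independent uniform address $x$,
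\[
\Prob\{\textnormal{\textsc{Pred}}(\sigma,x)=G(x)\}\ge\frac12+\frac1{15tm}.
\]
\end{lemma}

\begin{lemma}[From prediction to exact computation]\label{lem:decode}
Given oracles for $f_0,\dots,f_j$, one can construct in time $\poly(t)$ a deterministic program that, with probability at least $1-2^{-n}$, computes $f_j$ on all of $\F^n$. The program has length and running time $\poly(t)$. It runs the estimator but does not call these oracles.
\end{lemma}

Algorithm~\ref{alg:solve} applies this construction one level at a time. Earlier programs serve only to produce data for the next one and are not included in it. The running time therefore does not compound across levels.

\begin{algorithm}[ht]
\caption{\textsc{Estimator-to-Solver}}\label{alg:solve}
\begin{algorithmic}[1]
\REQUIRE A quantified Boolean formula and an estimator for the sign problem
\STATE Let $A_0$ evaluate $f_0$ directly
\FOR{$j=1,\dots,K$}
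\STATE Answer queries to $f_h$, $h<j$, with $A_h$, and queries to $f_j$ with two calls to $A_{j-1}$
\STATE Construct $A_j$ by Lemma~\ref{lem:decode}
\ENDFOR
\RETURN $A_K(0)$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Guarantees}

\subsection{Every estimator yields a solver}

\begin{theorem}[Reduction to one reward parameter]\label{thm:main}
There is an absolute constant $c$ with the following property. Let $t(N)\ge N$ be nondecreasing and time-constructible. Suppose that an algorithm with access to an oracle $\mathcal O$ solves the sign problem on entry models of size $N$ in time $t(N)$. Then quantified Boolean formulas with $n$ variables and at most $n$ clauses can be decided with bounded error in time $t(n^c)^c$, with access to $\mathcal O$.
\end{theorem}

In particular, if these formulas require randomized time $2^{n^{\Omega(1)}}$, then so does the sign problem, with $N$ in place of $n$. This is so however many demonstrations are available.

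\begin{theorem}[Estimation is equivalent to planning]\label{thm:equiv}
The following statements are equivalent.
\begin{enumerate}[label=(\alph*),nosep]
\item The estimation problem has an efficient algorithm.
\item The sign problem for entry models has a polynomial-time algorithm.
\item The planning problem has an efficient algorithm.
\item $\BPP=\PSPACE$.
\end{enumerate}
\end{theorem}

\subsection{Classification and regression oracles do not suffice}

A \emph{fitting oracle} receives a circuit that computes a rational loss $L(\omega)$ of a bit string $\omega$, and returns the lexicographically first global minimizer. It can train any polynomial-size network or tree ensemble with finite-precision parameters, on any data, to global optimality. A \emph{minimax oracle} does the same for $\max_{\omega'}L(\omega,\omega')$.

\begin{corollary}\label{cor:erm}
If a polynomial-time algorithm with a fitting oracle solves the sign problem, then $\PSPACE=\BPP^{\mathsf{NP}}=\Sigma_3^p$. If one with a minimax oracle does, then $\PSPACE=\Sigma_4^p$.
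\end{corollary}

\textbf{Comparison to GenPQR.}
These results are consistent with the bounds of \cite{source}, which take the accuracy of the policy fit as an input. They show how much that input can contain. In an entry model, \eqref{eq:ccp} and simulation turn a log-policy with $L^2(\nu)$ error $o(N^{-3/2})$ into the sign of $\theta$ in polynomial time. The whole difficulty thus lies in the classification step, and Theorem~\ref{thm:equiv} shows that bypassing this step does not remove it. Apart from efficient computation, what separates a tractable instance from these hard ones must be further structure, such as a policy that can be learned.

\textbf{Discussion.}
The results concern the worst case over models with exponentially many states and polynomial effective horizon. They do not assert that any particular empirical model is hard. The demonstrator performs a difficult computation, as the behavioral model requires it to. This feature cannot be removed from Corollary~\ref{cor:erm}: a fitting oracle could learn a policy computed by small circuits, and \eqref{eq:ccp} would then give $\theta$. Passive observation also matters. An analyst who can repeatedly place the agent in chosen states can estimate the probabilities in \eqref{eq:ccp} by frequencies, and so solve the sign problem in polynomial time.

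\textbf{Conclusion.}
In general, watching an agent solve a dynamic program does not spare the analyst from solving one. Recovering a single well-identified reward parameter is already as hard as planning.

\section*{Lay summary}
Working out the best long-term plan can take an enormous amount of computation. Researchers who infer people's goals from their choices hope to avoid this work, because the people being observed have already done it. We show that no such shortcut works for all models. Any fast general method for inferring even one preference from observed behavior could be converted into a fast method for the hardest planning problems.

\appendix

\section{Entry Models and the Audit}

\subsection{Proof of Lemma~\ref{lem:regular}}

(i) Outside $\mathcal S_0$, neither $V_\theta$ nor $\pi_\theta$ depends on $\theta$. On $\mathcal S_0$, the parameter is added to the logit of action $1$. With $p_s=\pi_\theta(1\mid s)$, this gives $J'=\E_{\rho_0}p_s$ and $J''=\E_{\rho_0}[p_s(1-p_s)]$. The latter is also the variance of the score $1\{a_0=1\}-p_{s_0}$. The bounds follow from $p_s\in[1/16,7/8]$.

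(ii) Let $\mu$ always choose action $0$. The constant in \cite{source} is
\[
\Bigl\|\frac{d(\nu P)}{dd_\mu}\Bigr\|_\infty\,\Bigl\|\frac{dd_\mu}{d\rho}\Bigr\|_\infty\,\sup_{s,a}\frac{\mu(a\mid s)}{\pi_\theta(a\mid s)},
\]
where $d_\mu$ is any stationary law under $\mu$. The law $\nu P$ is supported outside $\mathcal S_0$, so it is stationary under $\mu$, and we take $d_\mu=\nu P$. Since $\rho=(1-\gamma)\rho_0+\gamma\nu P$, the three factors are at most $1$, $2$, and $16$.

(iii) Outside $\mathcal S_0$, the anchor has zero reward and does not move the state, so $u_0=-(1-\gamma)V_\theta$. Substitute this into
\[
u_1(s)-u_0(s)=r_0(s,1)+\theta+\gamma\{PV_\theta(s,1)-PV_\theta(s,0)\},\qquad s\in\mathcal S_0,
\]
to obtain \eqref{eq:ccp}. Each log-policy term in \eqref{eq:ccp} is integrated against a state--action law whose density with respect to $\nu$ is $O((1-\gamma)^{-1})$. Cauchy--Schwarz gives the error bound. \qed

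\subsection{Proof of Lemma~\ref{lem:audit}}

Each mask appears twice in $\sum_\kappa b_\kappa$ and cancels. If $g$ is affine over $\F_2$ and $D$ is odd, then $\sum_{k\le D}g(a_k)=g(\sum_{k\le D}a_k)$. The function $Y$ is affine in each argument, so four applications give $\sum_\kappa b_\kappa=E\,Y(z)=y$.

If the openings are honest, they pass, and acceptance means that $\sum_\kappa\hat b_\kappa=1$ and $\hat b_I=b_I$. This is exactly a clean win.

Call a round \emph{lucky} if a dishonest polynomial agrees with the honest one at the challenge. Given the past, this has probability at most $3n2^{-\ell}$. There are at most $6K$ rounds, so some round is lucky with probability at most $\eta$. Suppose that none is. Then a dishonest message makes the next claim false. A false claim passes its check only if the next polynomial is dishonest. By induction, either an intermediate check fails or the final claim is false, and the verifier rejects.

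If $y=0$, a clean win requires at least one error in $\hat b$. The index $I$ is drawn afterward and hits an error with probability at least $1/m$. \qed

\section{Soft-Optimal Behavior}\label{app:model}

\subsection{Technical facts}

For either reward $r\in\{r_\theta,\bar r\}$, let $V$ and $\pi$ be the soft value and soft-optimal policy, and put $U=V-(\log3)/(1-\gamma)$. For any policy $\pi'$, telescoping the identity $\log(3\pi)=r+\gamma PU-U$ gives
\begin{equation}\label{eq:var}
U(s)-\E^{\pi'}_s\sum_k\gamma^k\bigl\{r(s_k,a_k)-\KL(\pi'\|\mathrm{unif})(s_k)\bigr\}
=\E^{\pi'}_s\sum_k\gamma^k\,\KL(\pi'\|\pi)(s_k).
\end{equation}
Thus $U(s)$ is the maximum over $\pi'$ of the penalized return on the left. After the entry phase, rewards are nonnegative and total at most $B$, so $0\le U\le B$.

\textbf{Removing the waiting action.}
At a state after the entry phase, let $q_\pm=r(s,\pm1)+\gamma PU(s,\pm1)\in[0,B]$. The Bellman equation is $3e^{U}=e^{\gamma U}+e^{q_+}+e^{q_-}$. Equivalently,
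\begin{equation}\label{eq:rec}
U(s)=\Psi\Bigl(\log\frac{e^{q_+}+e^{q_-}}2\Bigr),
\end{equation}
where $\Psi$ is the inverse on $[0,\infty)$ of $u\mapsto\log\{(3e^u-e^{\gamma u})/2\}$. That map vanishes at $0$ and has derivative in $[1,1+(1-\gamma)/2]$. Hence $\Psi(0)=0$ and $\gamma\le\Psi'\le1$. At most $T$ nonzero actions lead from the start of the audit to absorption, where $U=0$, so \eqref{eq:rec} is a finite backward recursion. Also
\begin{equation}\label{eq:wait}
\pi(0\mid s)=\tfrac13e^{-(1-\gamma)U(s)}\in[\tfrac14,\tfrac13].
\end{equation}

\textbf{The ideal value is a small table.}
Define the \emph{summary} of an audit state to consist of:
\begin{itemize}[nosep]
\item $y$, the number of bits sent, and the number of votes cast on the current bit;
\item the current tally, multiplied by $-1$ if the current honest bit is $0$;
\item the number of errors so far if $I$ has not been drawn, and otherwise a flag saying whether a clean win is still possible.
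\end{itemize}
For a prize state, keep the flag and the number of remaining payments. Label votes as toward or against the honest bit. Since $\psi(-k)=1-\psi(k)$, a bit with signed tally $k$ is honest with probability $\psi(k)$. When $I$ is drawn after $a$ errors, the flag is set with probability $(1-a/m)1\{a\equiv1+y\bmod2\}$. Any later error clears it. With a cleared flag the ideal value $U$ is zero, and a flag that survives the audit implies acceptance.

Backward induction in \eqref{eq:rec} now shows that the ideal value, and the ideal policy $\bar\pi$ in this labeling, depend only on the summary. In particular, $U_y(\alpha)$ is well defined. There are $\poly(n)$ summaries, and the recursion is nonexpansive. The entire table can therefore be computed to any $\poly(n)$ bits of precision in time $\poly(n)$, without evaluating $f_j$.

\subsection{Proof of Lemma~\ref{lem:model}}

\textbf{Calibration.}
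Clearly $U_0(0)=U_1(0)=0$. By \eqref{eq:var} and Lemma~\ref{lem:audit}, $U_0(1)\le B(1-1/m)$.

To bound $U_1(1)$, consider recursion \eqref{eq:rec} with $\gamma$ replaced by $1$ and $\Psi$ by the identity. Each replacement changes one step by at most $(1-\gamma)B$. The modified value therefore exceeds the original by at most $2(1-\gamma)BT=1/2$. Let $W_h$ be the modified value at the start of bit $h$ when $y=1$, $\alpha=1$, and no error has occurred, so that $W_{\Lambda+1}=B$. Unrolling the votes expresses $e^{W_h}$ as the average, over all $2^R$ vote strings, of the exponential of the expected continuation value. If the signed tally is at least $B$, that continuation value is $W_{h+1}$.

A sum of $R$ fair signs takes each value with probability at most $R^{-1/2}=1/(2B)$, and it has at most $B$ possible values in $(-B,B)$. By symmetry it is at least $B$ with probability at least $1/4$. Hence $W_h\ge W_{h+1}-\log4$, and
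\[
U_1(1)-U_0(1)\ge B/m-\Lambda\log4-\tfrac12\ge\tfrac72 .
\]
Since $\gamma\ge3/4$, the function $\gamma\{U_1(\alpha)-U_0(\alpha)\}-2\log3$ is negative at $0$ and positive at $1$. By \eqref{eq:var} it is $2B$-Lipschitz. Run bisection, evaluating it within $2^{-\ell-2}$ from the table and stopping when the computed absolute value is at most $2^{-\ell-1}$. Until then all computed signs are correct, so the search stops within $O(\ell+\log B)$ steps and gives \eqref{eq:cal}.

\textbf{Positivity after entry.}
We now use the actual reward. Fix everything in an audit state except the votes on the current bit. The expected value of $U$ after a final tally $k$ is $\psi(k)C_1+(1-\psi(k))C_0$, for numbers $C_0,C_1\in[0,B]$ that do not depend on $k$. It changes by at most $1$ when $k$ changes by $2$. Because \eqref{eq:rec} is nonexpansive, the same holds after any smaller number of votes. Thus $|q_+-q_-|\le1$. At prize and absorbing states, $q_+=q_-$. Together with \eqref{eq:wait}, this shows that every action has probability at least $\frac23(1+e)^{-1}>\frac16$.

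\textbf{Positivity at entry.}
Both non-entry actions give $y=0$. The ideal log-odds of entry are therefore
\begin{equation}\label{eq:ideal}
c_0+\theta-\log2+\gamma\{U_1(\alpha)-U_0(\alpha)\}\,\E[Y(z)\mid z_0,z_1].
\end{equation}
By Lemma~\ref{lem:audit} and \eqref{eq:var}, actual and ideal values at the start of the audit differ by at most $B\eta$. For $|\theta|\le1$ and large $n$, the actual log-odds thus lie in $[-2.4,1.9]$. Entry has probability more than $1/16$, and the two equally likely non-entry actions have total probability more than $1/8$. The other conditions on an entry model hold by construction. \qed

\subsection{Proof of Lemma~\ref{lem:play}}

Take $\theta=\theta(G(x_0))$. We first compare $\bar\pi$ with $\pi_\theta$. We have $\bar r\le r_\theta$, and by Lemma~\ref{lem:audit} the expected total of $r_\theta-\bar r$ from $\rho_0$ is at most $B\eta$ under every policy. The policy $\bar\pi$ is therefore within $B\eta$ of optimal for $r_\theta$. By \eqref{eq:var},
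\[
\E^{\bar\pi}\sum_k\gamma^k\,\KL(\bar\pi\|\pi_\theta)(s_k)\le B\eta .
\]
Since $\gamma^{3T}\ge1/2$, the chain rule and Pinsker's inequality bound the total variation between the laws of the first $3T+1$ transitions by $\sqrt{B\eta}$. By \eqref{eq:wait}, each action after entry is nonzero with conditional probability at least $2/3$. Hoeffding's inequality shows that absorption fails to occur in these transitions with probability at most $e^{-2T/3}$. After absorption both policies are uniform. The two full trajectory laws are thus within $\sqrt{B\eta}+e^{-2T/3}$.

Next we simulate $\bar\pi$. Nature's addresses, directions, index, and challenges are each independent of the past when drawn, and are drawn regardless of what the agent sends. They can therefore be drawn in advance and revealed when due. \textsc{Play} takes them from the record and starts at $x_1$. It plays action $1$ if $E=1$, and otherwise chooses fairly between $0$ and $-1$. By \eqref{eq:logit}, \eqref{eq:cal}, and \eqref{eq:ideal}, this first action has the ideal conditional law up to total variation $2^{-\ell}$.

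The record contains $y$ and the entire honest string. \textsc{Play} can thus maintain the summary, sample each later action from the table with error at most $2^{-\ell}$, and apply the transition rules. This procedure is defined for any record, true or not. On a true record the total error is at most
\[
\sqrt{B\eta}+e^{-2T/3}+(t+1)2^{-\ell}\le2^{-2n},
\]
because $B=\poly(n)$ and $T\ge\ell\ge20n$. \qed

\section{The Reduction}

\subsection{Proof of Lemma~\ref{lem:pred}}

We compare three experiments. Each draws a uniform address $x_0$, a bit $z_0$, and $t$ records that are independent given $(x_0,z_0)$. It applies \textsc{Play} to the records and runs the estimator on $M(x_0)$ and the resulting trajectories. It \emph{succeeds} if the estimator outputs $z_0$. Write $P_i$ for the success probability of Experiment $i$.

\textbf{Experiment 0.}
Set $z_0=G(x_0)$ and use true records. Lemmas~\ref{lem:model} and~\ref{lem:play} give $P_0\ge2/3-t2^{-2n}\ge0.65$.

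\textbf{Experiment 1.}
In each record, replace the $m-2$ unopened masks $G(x'_\kappa)$, $\kappa\notin\{I,I+1\}$, by independent fair bits when computing \eqref{eq:b}. This leaves $b_I$ and $\sum_\kappa b_\kappa$ unchanged. Given everything else, the map from the new bits to $(b_{I+1},\dots,b_{I+m-2})$ is triangular and bijective. The entries of $b$ other than $b_I$ are hence uniform subject to $\sum_\kappa b_\kappa=y$.

Given $x_0,\dots,x_3$ and $I$, the six opened points are independent and uniform, and the first four determine the directions. Experiment 1 therefore has a second description with the same law. For each record, draw uniform $x_1,x_2,x_3$ and six independent solved instances, and run \textsc{Forge} with $z_i=G(x_i)$ for $i=0,\dots,3$.

\textbf{Experiment 2.}
In this second description, replace $z_0$ and the $3t$ bits $z_1,z_2,z_3$ by independent fair bits. The estimator's input now depends on these bits only through the $t$ pairs $(E,y)$. Those pairs are independent of the addresses and solved instances, and by \eqref{eq:same} their joint law is the same for both values of $z_0$. The input is thus independent of $z_0$, and $P_2=1/2$.

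\textbf{Constructing the predictor.}
Pass from Experiment 0 to 1, and then from the second description of Experiment 1 to 2, replacing one hidden bit at a time. Masks are ordered by their position relative to $I$. This takes $q=t(m-2)+3t+1\le2tm$ steps.

Fix a step. Let $x$ be the address whose bit is replaced, and let $z$ be the bit used for it. We claim that success in the two adjacent experiments can be written as $C(x,z)=1$, with $z=G(x)$ in one and $z$ fair in the other. Here $C$ is a random $\poly(t)$-time procedure, independent of $(x,z)$, that needs the polynomial oracles only when it is sampled.
\begin{itemize}
\item For a mask step, sample and store all other addresses, shares, bits, openings, and random choices. The address $x$ is only copied into one record, and $z$ is added to two entries of its vector $b$.
\item For a step from Experiment 1 to 2, store the solved instances, all other address--bit pairs, and all random choices. Given $(x,z)$, \textsc{Forge} completes the records without any oracle. If $x$ is $x_0$, the description of $M(x_0)$ is also built from it in polynomial time.
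\end{itemize}
In both cases $C$ then runs \textsc{Play} and the estimator with stored randomness. This proves the claim.

Let $\sigma$ contain a uniformly chosen step, its stored data, and a fair bit $z$. Define $\textsc{Pred}(\sigma,x)=z$ if $C(x,z)=1$, and $1+z$ otherwise. Conditioning on whether $z=G(x)$ gives
\[
\Prob\{\textsc{Pred}(\sigma,x)=G(x)\}
=\frac12+\Prob\{C(x,G(x))=1\}-\Prob\{C(x,z)=1\}
=\frac12+\frac{P_0-P_2}{q},
\]
where the last equality telescopes over the steps. Finally, $(P_0-P_2)/q\ge1/(15tm)$. \qed

\subsection{Proof of Lemma~\ref{lem:decode}}

We use two published results.

\textbf{Goldreich--Levin \cite{gl}.}
Given $\delta>0$ and oracle access to $h:\F_2^\ell\to\F_2$, a randomized $\poly(\ell,1/\delta)$-time algorithm outputs a list of $O(\delta^{-2})$ vectors. Any $a$ with $\Prob_\zeta\{h(\zeta)=\langle\zeta,a\rangle\}\ge1/2+\delta$ is on the list with probability at least $1/2$.

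\textbf{Polynomial reconstruction \cite{stv}.}
There is an absolute constant $c_1$ such that the following holds for $\varepsilon>c_1\sqrt{k/|\F|}$. Given oracle access to $g:\F^n\to\F$, a randomized algorithm outputs a list of randomized machines with oracle $g$. The algorithm and the machines run in time $\poly(n,k,\log|\F|,1/\varepsilon)$. If $f$ has total degree at most $k$ and agrees with $g$ on at least an $\varepsilon$ fraction of points, then with probability at least $1/2$ some listed machine computes $f(w)$ with probability at least $2/3$ for every $w$.

Put $\delta=1/(15tm)$. By Lemma~\ref{lem:pred} and averaging, with probability at least $\delta$ over $(\sigma,o,w)$, the function
\[
\zeta\longmapsto\textsc{Pred}(\sigma,(w,\zeta,o))+o
\]
agrees with $\langle\zeta,f_j(w)\rangle$ on at least a $1/2+\delta/2$ fraction of inputs. Run Goldreich--Levin on it and select a random list entry. The result equals $f_j(w)$ with probability at least $2\varepsilon$, for some $\varepsilon=\Omega(\delta^3)$. Now sample and fix all randomness other than $w$. With probability at least $\varepsilon$, the resulting deterministic function $g$ agrees with $f_j$ on at least an $\varepsilon$ fraction of points.

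Since $t\le2^n$ and $|\F|\ge2^{20n}$, polynomial reconstruction applies with $k=3n^2$. Replace each listed machine by the plurality of $O(n\ell)$ runs, and fix the randomness of these runs. A union bound over the $2^{n\ell}$ points shows that a correct machine becomes an everywhere-correct deterministic program with probability at least $1/2$. One such trial thus lists an exact program with probability at least $\varepsilon/4$. After $O(n/\varepsilon)$ independent trials, an exact program has been listed except with probability $2^{-n-2}$.

There are $\poly(t)\le2^{O(n)}$ candidates. Compare each with the oracle for $f_j$ on $O(Dn)$ uniform points, and discard it if they ever disagree. An exact program survives. Except with probability $2^{-n-2}$, every survivor errs on at most a $1/(4D)$ fraction of points. Take any survivor $A$. By \eqref{eq:line} and a union bound, for every $w$,
\[
\Prob_v\Bigl\{\sum_k\beta_kA(w+\tau_kv)=f_j(w)\Bigr\}\ge\frac34 .
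\]
The plurality of this expression over $O(n\ell)$ fixed random directions is correct at all points, except with probability $2^{-n-2}$. This is the required program. It consists of stored strings and $\poly(t)$ steps of computation, including its calls to \textsc{Pred}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Let $N=\poly(n)$, with $N\ge n$, bound the sizes of all models $M(x_0)$ at all levels, and put $t=t(N)$. If $t>2^n$, evaluate the formula by exhaustive search in time $\poly(t)$.

Otherwise run Algorithm~\ref{alg:solve}. If $A_0,\dots,A_{j-1}$ are exact, they implement the oracles in Lemma~\ref{lem:decode}, so $A_j$ is exact except with probability $2^{-n}$. The output equals the truth value $f_K$ with probability at least $1-K2^{-n}$. One polynomial in $t$, independent of $j$, bounds the length and running time of every $A_j$, since $A_j$ does not call earlier programs. Each level makes $\poly(t)$ calls to those programs, so the total time is $\poly(t)$. The estimator is only ever run as a subroutine, and its queries can be passed to $\mathcal O$. \qed

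\subsection{Proof of Theorem~\ref{thm:equiv}}

(a)$\Rightarrow$(b). By Lemma~\ref{lem:regular}, take $\lambda=1/20$ and $\varepsilon=1/4<\theta_\star$.

(c)$\Rightarrow$(b). By Lemma~\ref{lem:regular}, the entry probabilities $J'(\pm\theta_\star)$ lie on opposite sides of $J'(0)$, each at distance more than $1/80$. The quotient $100\{J(1/100)-J(0)\}$ is within $1/800$ of $J'(0)$. A constant number of planner calls at constant accuracy, and the entry frequency in a constant number of demonstrations, therefore determine the sign.

(b)$\Rightarrow$(d). Apply Theorem~\ref{thm:main} with polynomial $t$, and recall that $\BPP\subseteq\PSPACE$.

(d)$\Rightarrow$(c). Truncate the Bellman recursion at depth $O(N\log(N/\varepsilon))$. Evaluate it depth first, enumerating the actions and the simulator's random inputs. Rounding errors accumulate at most additively because the recursion is nonexpansive. This approximates $J(\theta)$ deterministically in polynomial space. Under (d), each bit of the result is computable in randomized polynomial time.

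(d)$\Rightarrow$(a). We use the standard moment-matching estimator \cite{ziebart,fast}. Differentiating the Bellman equation gives $\nabla J(\theta)=\E^{\pi_\theta}\sum_k\gamma^k\phi(s_k,a_k)$. With probability at least $0.9$, averaging polynomially many truncated demonstrations gives a vector $\hat\phi$ with $\|\hat\phi-\nabla J(\theta)\|\le\lambda\varepsilon/4$. Grid search in polynomial space finds $\hat\theta$ that maximizes $\vartheta^\top\hat\phi-J(\vartheta)$ over $[-1,1]^d$ to within $\lambda\varepsilon^2/4$. Under (d), this takes randomized polynomial time. Strong convexity yields
\[
\frac\lambda2\|\hat\theta-\theta\|^2\le\frac{\lambda\varepsilon}4\|\hat\theta-\theta\|+\frac{\lambda\varepsilon^2}4,
\]
and hence $\|\hat\theta-\theta\|\le\varepsilon$. \qed

\subsection{Proof of Corollary~\ref{cor:erm}}

Binary search implements a fitting oracle with a $\Sigma_1^p=\mathsf{NP}$ oracle, and a minimax oracle with a $\Sigma_2^p$ oracle. Theorem~\ref{thm:main} then gives $\PSPACE\subseteq\BPP^{\Sigma_k^p}$ with $k=1$ or $k=2$, respectively. The inclusion $\BPP\subseteq\Sigma_2^p$ holds relative to every oracle \cite{laut}, so $\BPP^{\Sigma_k^p}\subseteq\Sigma_{k+2}^p\subseteq\PSPACE$. \qed

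\end{document}
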